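# How Much Representation Does a Good Decision Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel is *$m$-representative* if it matches the population on every intersection of at most $m$ out of $F$ features. Existing welfare guarantees for such panels are additive, and for Nash welfare they are vacuous once utilities can be zero. We determine how well an $m$-representative panel can choose a lottery or divide a budget, with no bounds on utilities. The best possible approximation of the population's core is exactly the value of a small linear program. This value is $F$ for $m=1$, $F/2$ for $m=2$, $\Theta(F/m^2)$ up to $m=\sqrt F$, and $1+e^{-\Omega(m^2/F)}$ for $m\gg\sqrt F$. The best approximation of $p$-mean welfare is $\Theta(\max\{1,F/m^2\}^{1-p})$ for $p\in[0,1]$, and it is unbounded for every $p<0$ unless $m=F$. We also show that intersectional quotas are asymptotically optimal among all fixed systems of quotas, and that pairwise interactions between features move the threshold from $\sqrt F$ to $\tilde\Theta(F^{2/3})$.

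## 1 Introduction

The organizers of a citizens' assembly use quotas to make a panel of volunteers resemble the population. De Raaij, Procaccia and Psomas [11] asked whether this resemblance leads to good decisions. In their model, a person's utility is a sum of benefits, one for each of their $F$ features. They found the exact additive error with which 1- and 2-representative panels estimate the population's $p$-mean welfare.

Their guarantees depend on the smallest utility anyone has for any alternative. When it is zero, they show that an $m$-representative panel can misjudge Nash welfare by $1-m/F$ on a scale from 0 to 1. Zero utilities are common, since most projects do nothing for somebody. It may therefore seem that a panel needs nearly complete representation to protect a population against inequality.

That obstacle concerns estimating welfare, whereas an assembly only has to choose. We study the choice directly:

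> *What is the best guarantee that the decision of an $m$-representative panel can give to the population?*

**Our approach and results.** We keep the utility model of [11], allow the panel to mix alternatives, and measure loss multiplicatively. Besides welfare, we consider the *core*, which protects every group in proportion to its size, whether or not a quota names it.

- *The core (Section 3).* We find the optimal approximation factor exactly, for all $F$ and $m$. A constant factor is possible if and only if $m=\Omega(\sqrt F)$, and $m=O(\sqrt{F\log(1/\varepsilon)})$ gives a factor of $1+\varepsilon$. The same rule achieves this factor for Nash welfare.
- *Welfare (Section 4).* We find the optimal factor for every $p\le1$, up to absolute constants. For $m<F$, it is finite precisely when $p\ge0$. Thus Nash welfare is the most egalitarian power mean that representation can guarantee.
- *Other quotas (Section 5).* With $v$ values per feature, $m$-representation uses $O(v^m)$ quotas. No fixed list of $o(v^{m+1})$ quotas, on groups of any kind, gives an asymptotically better core guarantee.
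- *Extensions (Section 6).* Polynomially many seats suffice if representation holds in expectation. If utilities contain interactions among $r$ features, order $\tilde O(F^{r/(r+1)})$ suffices, and this is tight up to logarithms for $r=2$.

The main idea is to view the share of a person's utility that comes from one feature as the probability that this feature wins a race of exponential clocks. A representative panel does not reveal how often a feature finishes first in the population. It does reveal the expectation of every low-degree polynomial in the feature's rank. We prove that the best such polynomial gives an optimal rule.

**Related work.** The closest work is [11]. Ge et al. [16] estimate Nash welfare from any number of moments, assuming utilities in a known positive interval. Brustle et al. [8] transfer core guarantees from a panel sampled at random from the whole population. Our panels may be arbitrarily biased subject to their quotas, as is natural when they are drawn from volunteers [15]. We use the core and proportional fairness as in [14, 13].

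Several of our tools have precedents. The ratio $F/m^2$ and the square-root threshold occur in the approximate inclusion–exclusion of Linial and Nisan [19]. Bentert and Skowron [6] and Halpern, Hossain and Tucker-Foltz [18] identified the scoring rules computable from rankings of $m$ candidates; these are our rank polynomials. Our lower bounds use the random sets of Gravin, Sun and Tang [17], a version of the duality in [7], and a growth argument modeled on Beigel's [5]. Section 5 is in the spirit of the lifting theorems of [20, 9].

## 2 Preliminaries

There are $F\ge2$ features. Feature $f$ takes values in a finite set $V_f$, and $d=\sum_f|V_f|$. A *type* is an element $y\in\prod_fV_f$. A *population* $\mathcal P$ is a finite multiset of types, which we also treat as a distribution.

**Panels and representation.** A *panel* $\mathcal C$ is a nonempty sub-multiset of $\mathcal P$. Let $L_m$ be the span of the functions of $y$ that depend on at most $m$ features. The panel is *$m$-representative* if $\mathbb E_{\mathcal C}\,g=\mathbb E_{\mathcal P}\,g$ for all $g\in L_m$. This is equivalent to the definition in [11].

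**Alternatives and utility.** An *alternative* $a$ assigns a benefit $a(f,v)\ge0$ to each feature $f$ and value $v$. Given a finite set $\mathcal A$ of alternatives, an *outcome* is a point $x\in X=\operatorname{conv}(\mathcal A)$, interpreted as a lottery or a division of a budget. For $S\subseteq[F]$, write
$$u_{y,S}(x)=\sum_{f\in S}x(f,y_f).$$
The utility of type $y$ is $u_y(x)=u_{y,[F]}(x)$. We assume only that each member of the population has positive utility for some alternative. A pair $(f,v)$ is *active* if some alternative gives it positive benefit.

**Objectives.** The $p$-mean welfare is $W_p(\mathcal P,x)=(\mathbb E_{\mathcal P}\,u_y(x)^p)^{1/p}$. It is the geometric mean (Nash welfare) for $p=0$ and the minimum for $p=-\infty$.

A *rule* maps a panel and a set of alternatives to an outcome $x$. Its *distortion* is the supremum of $\max_{b\in X}W_p(\mathcal P,b)/W_p(\mathcal P,x)$ over all instances with $F$ features and an $m$-representative panel. Let $D_p(F,m)$ be the infimum of the distortion over all rules.

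A group with population share $s>0$ *$\beta$-blocks* $x$ if some $b\in X$ satisfies $s\,u_y(b)>\beta\,u_y(x)$ for all its members. The *$\beta$-core* consists of the outcomes that no group $\beta$-blocks. An outcome is *$\beta$-proportionally fair* if it gives everyone positive utility and
$$\mathbb E_{\mathcal P}\left[u_y(b)/u_y(x)\right]\le\beta\quad\text{for all }b\in X.$$
Such an outcome is in the $\beta$-core. By the AM–GM inequality, its Nash welfare is within a factor $\beta$ of optimal.

## 3 Representation and the Core

Our answer is given by the following linear program.

**Definition 1.** For $1\le m\le F$, let $\alpha=\alpha(F,m)$ be the minimum of $\sum_{j=0}^{F-1}Q(j)$ over polynomials $Q$ of degree at most $m-1$ with $Q(0)=1$ and $Q(1),\dots,Q(F-1)\ge0$.

**Theorem 2.** *There is a rule whose outcome, on any $m$-representative panel, is $\alpha(F,m)$-proportionally fair for the population. If $m<F$ and $\beta<\alpha(F,m)$, no rule always returns an outcome in the population's $\beta$-core.*

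**Lemma 3.** *We have $\alpha(F,1)=F$, $\alpha(F,2)=F/2$, and*
$$\alpha(F,m)\le\frac1{1-e^{-m^2/(4F)}}\le1+\frac{4F}{m^2}.$$

Theorem 7 below also implies $\alpha\ge F/(32m^2)$. We prove Lemma 3 in Appendix A.1 and the lower bound of Theorem 2 in Appendix A.3. Here we construct the rule, for general $p\in[0,1)$.

Fix an optimal $Q$, and define $c_1,\dots,c_m$ by
$$Q(j)=\sum_{r=1}^mc_r\binom{F-1-j}{r-1}.$$
Let $w_j=\prod_{t=1}^j(1-p/t)$ and $\alpha_p=\sum_{j=0}^{F-1}Q(j)w_j$, so that $\alpha_p\le\alpha_0=\alpha$. For nonnegative benefit vectors $x,b$ such that $b$ vanishes wherever $x$ does, define
$$H_y(x,b)=\sum_{\substack{|S|\le m\\u_{y,S}(x)>0}}c_{|S|}\,u_{y,S}(x)^{p-1}\,u_{y,S}(b).$$
As a function of $y$, this lies in $L_m$. It is zero when $u_y(x)=0$.

**Lemma 4.** *If $u_y(x)>0$, then $H_y(x,b)\ge u_y(x)^{p-1}u_y(b)$ and $H_y(x,x)\le\alpha_p\,u_y(x)^p$.*

*Proof.* Let $z_f=x(f,y_f)$. Let $T_f$ be independent exponential variables with rates $z_f$, where $T_f=\infty$ if $z_f=0$. Let $R_f$ count the features $g$ with $T_g<T_f$. For $z_f>0$ and $S\ni f$,
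$$\mathbb E\big[T_f^{-p}\,\mathbf 1\{f\text{ is first in }S\}\big]=\int_0^\infty t^{-p}z_fe^{-t\,u_{y,S}(x)}\,dt=\Gamma(1-p)\,z_f\,u_{y,S}(x)^{p-1}.\tag{1}$$
Feature $f$ is first in exactly $\binom{F-1-R_f}{r-1}$ sets of size $r$. Summing (1) with coefficients $c_{|S|}$ gives
$$H_y(x,b)=\sum_{f:z_f>0}\frac{b(f,y_f)}{z_f}\cdot\frac{\mathbb E[T_f^{-p}Q(R_f)]}{\Gamma(1-p)}.\tag{2}$$
Since $Q(R_f)\ge\mathbf 1\{R_f=0\}$, the first claim follows from (1) with $S=[F]$.

For the second claim, realize each $T_f$ as the first point of a Poisson process of rate $z_f$. The union of these processes has rate $u_y(x)$. The clock of rank $j$ rings no earlier than point number $j+1$ of the union, whose moment of order $-p$ is
$$u_y(x)^p\,\Gamma(j+1-p)/j!=\Gamma(1-p)\,w_j\,u_y(x)^p.$$
Put $b=x$ in (2) and sum by rank. $\square$

**The rule.** Let $\varphi_p(t)=t^p/p$ for $p>0$ and $\varphi_0(t)=\ln t$. Define
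$$\Phi_p(x)=\mathbb E_{\mathcal C}\sum_{|S|\le m}c_{|S|}\,\varphi_p\big(u_{y,S}(x)\big),$$
omitting the sets $S$ in which $y$ has no active pair. For $\eta>0$, let $x_\eta$ maximize
$$\Phi_p(x)+\eta\sum_{(f,v)\text{ active}}\ln x(f,v)$$
over the outcomes whose active coordinates are positive. The rule returns a limit point of $x_\eta$ as $\eta\to0$.

The derivative of $\Phi_p$ in direction $b$ is $\mathbb E_{\mathcal C}H_y(x,b)$. By Lemma 4, $\Phi_p$ is nondecreasing in every active coordinate, and hence bounded above on these outcomes. The logarithmic term then ensures that $x_\eta$ exists.

**Lemma 5.** *If $\mathcal C$ is $m$-representative in $\mathcal P$, the returned outcome $x$ gives everyone in $\mathcal P$ positive utility, and*
$$\mathbb E_{\mathcal P}\big[u_y(x)^{p-1}u_y(b)\big]\le\alpha_p\,\mathbb E_{\mathcal P}\big[u_y(x)^p\big]\quad\text{for all }b\in X.$$

*Proof.* The first-order condition at $x_\eta$, along the segment to $b$, gives
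$$\mathbb E_{\mathcal C}H_y(x_\eta,b)+\eta\sum_{\text{active}}\frac{b(f,v)}{x_\eta(f,v)}\le\mathbb E_{\mathcal C}H_y(x_\eta,x_\eta)+\eta d.\tag{3}$$
Representation lets us replace $\mathcal C$ by $\mathcal P$ on both sides. Lemma 4 then yields
$$\mathbb E_{\mathcal P}\big[u_y(x_\eta)^{p-1}u_y(b)\big]\le\alpha_p\,\mathbb E_{\mathcal P}\big[u_y(x_\eta)^p\big]+\eta d.$$
Taking $b$ to be the uniform mixture of $\mathcal A$ shows that all utilities stay bounded away from zero as $\eta\to0$. We can therefore pass to the limit. $\square$

The case $p=0$ is the upper bound of Theorem 2.

**Example 6.** The European assembly analyzed in [11] has $F=6$ features after cleaning. For $m=1,\dots,5$, the optimal factors are $6,\ 3,\ 11/6,\ 4/3,\ 11/10$. For $m=2$, $Q$ is the Borda score, and each panelist contributes $\sum_{|S|=2}\ln u_{y,S}$ to $\Phi_0$, up to scaling. For $m=3$, $Q(j)=(3-j)(4-j)/12$, and the contribution is proportional to
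$$\sum_{|S|=3}\ln u_{y,S}-\sum_{|S|=2}\ln u_{y,S}+\sum_{|S|=1}\ln u_{y,S}.$$

## 4 Representation and Welfare

We next determine the distortion for every power mean.

**Theorem 7.** *For all $p\in[0,1]$ and $1\le m\le F$,*
$$\frac1{32}\max\Big\{1,\frac F{m^2}\Big\}^{1-p}\le D_p(F,m)\le14\max\Big\{1,\frac F{m^2}\Big\}^{1-p}.$$
*Moreover, $D_p(F,m)\le\alpha(F,m)$. For Nash welfare, $D_0(F,1)=F$ and $D_0(F,2)=F/2$.*

*Proof of the upper bounds.* For $p=1$, utilities lie in $L_1$, so $D_1=1$, as observed in [11]. For $p<1$, let $x$ be the outcome in Lemma 5, and reweight the population proportionally to $u_y(x)^p$. Under these weights, $W_p(\mathcal P,b)/W_p(\mathcal P,x)$ is the $p$-mean of $u_y(b)/u_y(x)$. It is at most the arithmetic mean, which is at most $\alpha_p$ by Lemma 5. Appendix A.1 shows that $\alpha_p\le e\,\alpha^{1-p}$. Now apply Lemma 3 and $5e<14$. $\square$

The lower bounds are proved in Appendices A.3 and A.4. For objectives more averse to inequality than Nash welfare, no guarantee in terms of $F$ and $m$ is possible.

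**Theorem 8.** *If $p<0$ and $m<F$, then $D_p(F,m)=\infty$. This holds even if everyone's utility for their favorite alternative lies in $[1,F]$.*

*Proof.* Every feature takes values in $[K]\cup\{*\}$. Alternative $a_i$ gives benefit $1/F$ to value $i$, benefit $1$ to value $*$, and nothing to other values. Split the cube $\{i,*\}^F$ into two halves according to the parity of the number of stars. The halves agree on $L_{F-1}$. Let $\mathcal C$ be the multiset union of the $K$ odd halves, and suppose the rule returns $x=\sum_i\lambda_ia_i$.

Put $q=-p$ and $s=\lfloor K^{1/(1+q)}\rfloor$, and let $I$ index the $s$ smallest weights. Form $\mathcal P$ by adding to $\mathcal C$ the even half of each cube in $I$ and another odd half of every other cube. Then $\mathcal C$ is $m$-representative and $|\mathcal P|=K2^F$.

The types $(i,\dots,i)$ with $i\in I$ have utilities $\lambda_i$, whose average is at most $1/K$. By convexity, $\mathbb E_{\mathcal P}u_y(x)^{-q}\ge sK^{q-1}2^{-F}$. Everyone else has utility at least 1 under every outcome. Hence the uniform mixture $b$ on $I$ satisfies $\mathbb E_{\mathcal P}u_y(b)^{-q}\le2$. The $q$-th power of the distortion is thus at least $sK^{q-1}2^{-F-1}$, which grows like $K^{q^2/(1+q)}$. For $p=-\infty$, taking $s=1$ gives distortion at least $K$. $\square$

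Well above the square-root threshold, a panel that simply maximizes its own welfare also does well.

**Theorem 9.** *Let $\mathcal C$ be $m$-representative in $\mathcal P$, and let $\varepsilon=\alpha(F,m)-1$.*

1. *For $p\in(0,1)$, an outcome maximizing the panel's $p$-mean welfare over any subset of $X$ is within a factor $(1+\varepsilon)^{2/p}$ of the population's optimum over that subset.*
2. *If $x$ maximizes the panel's Nash welfare over $X$, no group of population share $s>\varepsilon$ can $(1-\sqrt{\varepsilon/s})^{-2}$-block $x$.*

The proof is in Appendix A.5.

## 5 Representation to Arbitrary Groups

Quotas could also be placed on clusters of types, on ranges of a composite index, or on any other groups. For a list $\mathcal G$ of sets of types, call a panel *$\mathcal G$-representative* if every set in $\mathcal G$ has the same share in the panel as in the population.

**Theorem 10.** *Fix $m<F$ and $\beta<\alpha(F,m)$. There is $c>0$ such that, for all sufficiently large $v$ and every list $\mathcal G$ of at most $c\,v^{m+1}$ subsets of $[v]^F$, no rule guarantees the $\beta$-core for all $\mathcal G$-representative panels. The same holds for distortion $\beta$, whenever $\beta$ is less than a lower bound in Theorem 7.*

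Since $m$-representation needs only $\binom Fmv^m$ quotas, the best core guarantee is a step function of the number of quotas. With $v^\theta$ quotas and $m<\theta<m+1$, it tends to $\alpha(F,m)$ as $v\to\infty$, and ordinary intersections attain it.

The proof, in Appendix A.6, splits each value of a hard instance into many randomly named copies. With too few quotas, the resulting populations are nearly indistinguishable, and a small correction makes them exactly so.

## 6 Small Panels and Interacting Features

Exact representation of high order may require a very large panel. It is enough, however, to have representation in expectation. In the next theorem, $\mu$ may be any weighting of a biased volunteer pool that matches the population's intersections.

**Theorem 11.** *Let $\mu$ agree with $\mathcal P$ on $L_m$, and let $\varepsilon,\delta\in(0,1/2)$. Fill $k$ seats by independent draws from $\mu$, with replacement. For a suitable*
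$$k=O\Big(\frac d{\varepsilon^2}\Big(d\ln\frac d\varepsilon+\ln\frac1\delta\Big)\Big),$$
*the outcome $x_\eta$ with $p=0$ and $\eta=\varepsilon\alpha/d$ is $(1+O(\varepsilon))\alpha$-proportionally fair for $\mathcal P$ with probability at least $1-\delta$.*

We can also relax additivity. An *$r$-cell* is the set of types with prescribed values on $r$ features. With *interactions of order $r$*, an alternative assigns a nonnegative benefit to each $r$-cell, and a person's utility is the total benefit of the cells containing them.

**Theorem 12.** *For fixed $r\ge2$ and $\varepsilon\in(0,1/2)$, representation of order $O(F^{r/(r+1)}\log^3F\,\log(1/\varepsilon))$ suffices for $(1+\varepsilon)$-proportional fairness under interactions of order $r$. For $r=2$, order $\Omega(F^{2/3})$ is necessary even for the $4/3$-core.*

The proofs are in Appendices A.7 and A.8.

## 7 Discussion

**What the panel must know.** Our rule uses feature-level benefits. For $m\ge2$, it suffices to elicit the panelists' total utilities and fit any nonnegative benefits to them. The squared utility error lies in $L_2$ and vanishes on the panel, so it vanishes on the population. For $m\le2$, the objective is concave. For larger $m$, we make no claim about running time, although the proof needs only a stationary point.

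**Limitations.** The lower bounds use many values per feature, and often benefits of very different sizes, so restricted instances may allow better guarantees. The upper bounds require exact representation, at least in expectation. Theorem 10 treats groups that are fixed before the population is known. How much one gains by tailoring the groups to the population remains open.

## A Technical Appendices

### A.1 Bounds on $\alpha$ and $\alpha_p$

*Proof of Lemma 3.* The optimal polynomials for $m=1,2$ are $1$ and $1-j/(F-1)$.

In general, let $t_i$ be the discrete Chebyshev polynomial of degree $i$ on $\{0,\dots,F-1\}$, normalized by $t_i(0)=1$. These polynomials are orthogonal [21, §2.8], with
$$h_i=\sum_jt_i(j)^2=\frac{(F+i)!\,(F-1-i)!}{(2i+1)\,((F-1)!)^2}.$$
Put $n=\lceil m/2\rceil$ and $J=\sum_{i<n}t_i/h_i$. Then $\sum_jJ(j)^2=J(0)$. The polynomial $(J/J(0))^2$ is therefore feasible and has value $1/J(0)$.

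Let $\pi_i=\prod_{\ell=1}^i\frac{F-\ell}{F+\ell-1}$. Direct calculation gives $1/h_i=\pi_i-\pi_{i+1}$, so $J(0)=1-\pi_n$. Apply $\frac{1-s}{1+s}\le e^{-2s}$ with $s=\frac{2\ell-1}{2F-1}$ to obtain $\pi_n\le e^{-n^2/F}$. Finally, $1/(1-e^{-t})\le1+1/t$ for $t>0$. $\square$

*Proof that $\alpha_p\le e\,\alpha^{1-p}$.* We first show that $Q(i)\le2$ for integers $0\le i\le F/2$. Draw $F-1-i$ balls without replacement from an urn of $F-1$ balls, of which $j$ are marked. Let $Z_j$ count the marked balls drawn, and set $\tilde Q(j)=\mathbb E\,Q(i+Z_j)$.

The factorial moments of $Z_j$ show that $\tilde Q$ has degree at most $m-1$. It is nonnegative on $\{0,\dots,F-1\}$, and $\tilde Q(0)=Q(i)$. If $j$ is uniform, then $Z_j$ is uniform on $\{0,\dots,F-1-i\}$. The minimality of $\alpha$ gives
$$Q(i)\,\alpha\le\sum_j\tilde Q(j)\le\frac F{F-i}\,\alpha\le2\alpha.$$

Now let $n=\lceil\alpha/2\rceil$. We have $Q(j)\le2$ for $j<n$, the total of $Q$ is at most $2n$, and $w_j$ is nonincreasing. Hence
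$$\alpha_p\le2\sum_{j<n}w_j=2\prod_{t=1}^{n-1}\Big(1+\frac{1-p}t\Big)\le2(e\alpha/2)^{1-p}\le e\,\alpha^{1-p}.\qquad\square$$

### A.2 Tools for lower bounds

Fix $\beta$ and an objective, either the core or $p$-mean welfare with $p\in[0,1]$. An outcome $x$ *fails* on a distribution $P$ if it is outside the $\beta$-core of $P$ or, respectively, if $W_p(P,b)>\beta W_p(P,x)$ for some $b\in X$.

A *trap* consists of alternatives and rational distributions $P_1,\dots,P_K$ that agree on $L_m$, such that every outcome fails on some $P_i$. We require every type to have positive utility for some alternative.

**Lemma 13.** *For every trap there is $\tau>0$ such that each outcome fails on all distributions within $\ell_1$-distance $\tau$ of some $P_i$. Consequently, no rule guarantees the factor $\beta$.*

*Proof.* Failure is an open condition on $(P,x)$. For the core, a blocking group can be enlarged to include everyone of the same types, and its inequalities are strict. For welfare, we may perturb $b$ so that all its utilities are positive. Then $W_p(P,b)$ is continuous in $P$, while $W_p(P,x)$ is jointly upper semicontinuous. Compactness of $X$ gives $\tau$.

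Give the rule a panel with distribution $P_1$, and choose $i$ for its output. Let the population be this panel together with many copies of a multiset with distribution $P_i$. The panel is $m$-representative, and the output fails. $\square$

**Lemma 14.** *For functions $h_1,\dots,h_K$ on types, the maximum of $\sum_i\mathbb E_{P_i}h_i$ over distributions that agree on $L_m$ equals*
$$\min\Big\{\theta:\ G_i\in L_m,\ \ G_i\ge h_i,\ \ \sum_iG_i\equiv\theta\Big\}.$$
*The maximum is attained by rational distributions.*

*Proof.* Require nonnegative measures $P_i$ to restrict to a common functional $\ell$ on $L_m$, with $\ell(1)=1$. The displayed program is the linear programming dual, with multipliers $G_i$ and $\theta$. The primal polytope is rational. $\square$

**Lemma 15.** *Let $L$ be spanned by indicator functions, including the constant 1, and let $\Pi$ be the orthogonal projection onto $L$. Let $P_1,\dots,P_K$ be rational distributions, and put $e_i=\Pi(P_i-P_1)$ and $\xi=\sum_i\|e_i\|_1$. There are rational distributions $P_i'$ that agree on $L$ and satisfy $\|P_i'-P_i\|_1\le3\xi$.*

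*Proof.* Take $P_i'=(P_i-e_i+\sum_j|e_j|)/(1+\xi)$. These vectors are rational and nonnegative. Each $P_i-e_i$ agrees with $P_1$ on $L$, so the $P_i'$ agree on $L$ and have total mass 1. The distance bound is the triangle inequality. $\square$

### A.3 Exact lower bounds for the core and Nash welfare

We use the following result of Gravin, Sun and Tang [17, Lemma 2.4]. For every $\zeta>0$, there are $N$ and a random sequence $t_0<\dots<t_{F-1}$ in $[N]$ such that the subsequences indexed by any two sets of equal size are within total variation distance $\zeta$. We may take its probabilities to be rational.

**From rankings to populations.** Call a random ranking of the features *$m$-uniform* if every $m$ features appear in uniformly random relative order. Given such a ranking, draw the sequence above independently, and give value $t_j$ to the feature in position $j$. On any set of at most $m$ features, the resulting marginal is within distance $\zeta$ of a law that does not depend on the ranking distribution.

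Apply this construction to at most $F^2$ rational $m$-uniform distributions, obtaining $P_1,P_2,\dots$. The projection onto $L_m$ is
$$\Pi\psi=\sum_{|S|\le m}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[\psi\mid y_T],$$
where the conditional expectations use the uniform measure. Thus $\|\Pi(P_i-P_1)\|_1\le4\cdot3^F\zeta$, independently of $N$. For any $\gamma>0$, a small enough $\zeta$ and Lemma 15 make the distributions agree exactly on $L_m$, while changing each event's probability by at most $\gamma$.

Let alternative $a_f$ give benefit $\gamma^t$ to value $t$ of feature $f$, and nothing to other features. Let $E_f=\{y:y_f<y_g\text{ for all }g\ne f\}$. For $x=\sum_f\lambda_fa_f$,
$$u_y(x)\le(\lambda_f+\gamma)\,u_y(a_f)\qquad\text{for }y\in E_f.\tag{4}$$

*Proof of Theorem 2, lower bound.* The dual of Definition 1 provides a rational nonnegative measure $\nu$ on $\{0,\dots,F-1\}$ with $\nu(0)=\alpha$ and
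$$\sum_j\nu(j)q(j)=\sum_jq(j)\quad\text{whenever }\deg q\le m-1.$$
For each $f$, place $f$ in position $j$ with probability $\nu(j)/F$, and order the other features uniformly.

This ranking is $m$-uniform. That is clear for sets avoiding $f$. For an $m$-set containing $f$, consider a given relative order with $\ell$ features before $f$. Conditional on $j$, its probability is
$$\frac{\binom j\ell\binom{F-1-j}{m-1-\ell}}{(m-1)!\binom{F-1}{m-1}}.$$
This is a polynomial of degree at most $m-1$ in $j$, so its expectation is the same as for uniform $j$.

We obtain distributions $P_f$ that agree on $L_m$, with $P_f(E_f)\ge\alpha/F-\gamma$. Every outcome has some $\lambda_f\le1/F$. By (4), $E_f$ then $\beta$-blocks it in $P_f$, provided $\alpha/F-\gamma>\beta(1/F+\gamma)$. For small $\gamma$ this is a trap. $\square$

*Proof that $D_0(F,m)\ge F/m$ for $m\in\{1,2\}$.* For each $m$-set $S$ there is an $m$-uniform ranking whose first feature is always in $S$. For $m=1$, put the member of $S$ first. For $m=2$, put its members first and last in random order. In both cases, order the remaining features uniformly. The resulting $P_S$ gives $\bigcup_{f\in S}E_f$ probability at least $1-\gamma$.

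Given $x$, choose $S$ with $Z=\sum_{f\in S}(\lambda_f+\gamma)\le m/F+m\gamma$, and let
$$b=\gamma x+\frac{1-\gamma}Z\sum_{f\in S}(\lambda_f+\gamma)\,a_f.$$
By (4), $u_y(b)\ge\frac{1-\gamma}{m/F+m\gamma}\,u_y(x)$ on that union. Everywhere, $u_y(b)\ge\gamma u_y(x)>0$. Since $\gamma^\gamma\to1$, the Nash welfare ratio is at least $F/m-o(1)$ as $\gamma\to0$, uniformly in $x$. This gives a trap for every $\beta<F/m$. $\square$

### A.4 The general lower bound in Theorem 7

Let $\rho=F/m^2$. We may assume $\rho^{1-p}>32$, since distortion is at least 1.

**Lemma 16.** *If $\deg q\le m$, $q(0)=0$ and $q(1),\dots,q(F)\ge1$, then $q(j)-1\ge(j+1)/3$ for some integer $j\le F$ with $j+1\ge\rho/4$.*

*Proof.* Let $g(t)=q(t)/t$ and $B=\max_{[0,F]}|g|\ge1$. Markov's polynomial inequality gives $|g'|\le2B/\rho$ on $[0,F]$. Every point of this interval is within $\rho/4$ of an integer $j\in[\lfloor\rho/4\rfloor,F]$. Some such $j$ therefore has $g(j)=|g(j)|\ge B/2$. Since $j\ge8$, we get $q(j)-1\ge j/2-1\ge(j+1)/3$. $\square$

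Set $K=\lfloor\rho^{1-p}/16\rfloor+1$ and fix a small $\gamma>0$. Choose $n$ with $(4/3)^n\gamma>K-1$, and let $N=F(F+1)^n$. Every feature takes values $(i,t)\in[K]\times[N]$. Alternative $a_i$ gives benefit $t$ to $(i,t)$ and nothing to values with other labels. Define
$$U(y)=\sum_iu_y(a_i),\qquad E_i=\{y:u_y(a_i)\ge U(y)/2\},\qquad h_i=U^p\,(\mathbf 1_{E_i}-1+\gamma).$$

**Step 1: the optimum in Lemma 14 is positive.** Otherwise, after adding a constant, there are $G_i\in L_m$ with $G_i\ge h_i$ and $\sum_iG_i=0$. Let
$$M(y)=\max_i\big(-G_i(y)\big)/U(y)^p\le1.$$
Because the $G_i$ sum to zero, $G_i(y)\ge c\,U(y)^p$ implies $M(y)\ge c/(K-1)$. In particular, the type with all values $(1,1)$ has $U=F$ and $M\ge\gamma/(K-1)$.

Suppose $M(y)>0$ and $U(y)\le N$, and let $i$ attain $M(y)$. For $T\subseteq[F]$, obtain $y^T$ by changing every feature in $T$ to the value $(i,U(y))$. If $|T|=j\ge1$, then $u_{y^T}(a_i)\ge jU(y)$ and $U(y^T)\le(j+1)U(y)$. Hence $y^T\in E_i$ and $G_i(y^T)\ge0$.

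The function $T\mapsto G_i(y^T)$ has degree at most $m$ in the indicators of $T$. Its average over $|T|=j$ is therefore a polynomial of degree at most $m$ in $j$. Apply Lemma 16 to
$$q(j)=1+\frac{\mathbb E_{|T|=j}\,G_i(y^T)}{|G_i(y)|}.$$
We obtain a type $y'=y^T$ with
$$G_i(y')\ge\frac{j+1}3M(y)U(y)^p\ge\frac{(j+1)^{1-p}}3M(y)U(y')^p\ge\frac{\rho^{1-p}}{12}M(y)U(y')^p.$$
Thus $M(y')\ge\frac43M(y)$ and $U(y')\le(F+1)U(y)$. After $n$ repetitions we have $M>1$, a contradiction.

**Step 2: constructing a trap.** Average an optimal solution over all permutations of the labels. The resulting $P_i$ are permuted along with the labels, and each satisfies $\mathbb E_{P_i}h_i>0$. The function $\min_iW_p(P_i,x)$ is concave and symmetric in the mixture weights. It is therefore maximized by the uniform mixture $\bar x$, for which $u_y(\bar x)=U(y)/K$. Hence every $x$ has an index $i$ with $W_p(P_i,x)\le W_p(P_i,\bar x)$.

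Let $b=(1-\gamma)a_i+\gamma\bar x$. The ratio $u_y(b)/u_y(\bar x)$ is at least $(1-\gamma)K/2$ on $E_i$ and at least $\gamma$ everywhere. Reweight $P_i$ proportionally to $U^p$. Then $E_i$ has weight more than $1-\gamma$, and the $p$-mean of this ratio is $W_p(P_i,b)/W_p(P_i,\bar x)$. It is at least $K/2-o(1)$ as $\gamma\to0$, including when $p=0$.

We have a trap for every $\beta<K/2$, so $D_p\ge K/2\ge\rho^{1-p}/32$. $\square$

### A.5 Proof of Theorem 9

Lemma 4 gives $u_y(x)^p\le H_y(x,x)\le\alpha\,u_y(x)^p$. The middle term has equal expectations in the panel and the population. Their welfares for any outcome are therefore within a factor $\alpha^{1/p}$, which proves part 1.

For part 2, take $p=0$, $b\in X$, $M>0$ and $z=b+Mx$. On the panel, Lemma 4 gives
$$H_y(z,b)=H_y(z,z)-H_y(z,Mx)\le\varepsilon+\frac{u_y(b)}{u_y(z)}\le\varepsilon+\frac{u_y(b)}{M\,u_y(x)}.$$
Nash optimality implies $\mathbb E_{\mathcal C}[u_y(b)/u_y(x)]\le1$. Hence $\mathbb E_{\mathcal P}H_y(z,b)\le\varepsilon+1/M$.

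Suppose a group of share $s$ blocks using $b$, with the stated factor. Then, for some $r>(\sqrt s-\sqrt\varepsilon)^{-2}$, its members have $u_y(b)>0$ and $u_y(b)\ge r\,u_y(x)$. Lemma 4 yields $sr/(r+M)\le\varepsilon+1/M$. Thus
$$s\le\inf_{M>0}\Big(1+\frac Mr\Big)\Big(\varepsilon+\frac1M\Big)=\big(r^{-1/2}+\sqrt\varepsilon\big)^2<s,$$
a contradiction. $\square$

### A.6 Proof of Theorem 10

Take a trap $P_1,\dots,P_K$ for $\beta$, with a common value set $V$ for all features. Constants below may depend on this trap. By leaving fewer than $|V|$ values unused, assume that $|V|$ divides $v$.

Independently for each feature, choose a uniformly random map $\pi_f:[v]\to V$ with fibers of equal size. Pull the alternatives back along $\pi=(\pi_f)_f$, and lift each $P_i$ uniformly over the fibers. Let $\Pi$ project onto the span of the constant 1 and the indicators of $\mathcal G$. All $L^2$ norms use uniform probability measures.

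Choose an orthonormal basis of functions on $V$ that includes 1. If $\chi$ is a nonconstant basis function, the second-moment operator of $\chi\circ\pi_f$ commutes with all permutations of $[v]$, annihilates constants, and has trace 1. Its norm is therefore $1/(v-1)$. For $\chi=1$, the norm is 1. By independence, a product basis function $\chi$ with at least $m+1$ nonconstant factors satisfies
$$\mathbb E_\pi\|\Pi(\chi\circ\pi)\|_2^2\le\frac{|\mathcal G|+1}{(v-1)^{m+1}}.$$

The density $\psi_i$ of $P_i-P_1$ is orthogonal to $L_m$, so it is a fixed combination of such basis functions. Some choice of $\pi$ thus satisfies
$$\sum_i\|\Pi(\psi_i\circ\pi)\|_2=O\left(\sqrt{\frac{|\mathcal G|+1}{(v-1)^{m+1}}}\right).$$
The $\ell_1$ norm of a signed measure is at most the $L^2$ norm of its density. For small $c$ and large $v$, Lemma 15 therefore gives distributions $P_i'$ that agree exactly on $\mathcal G$ and whose images under $\pi$ are within $\tau/2$ of $P_i$. Here $\tau$ comes from Lemma 13.

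Give the rule a panel with distribution $P_1'$. Choose $i$ for its output as in Lemma 13, and add many copies of a multiset with distribution $P_i'$. The panel is $\mathcal G$-representative. The population's image is within $\tau$ of $P_i$, and utilities depend only on this image, so the output fails. $\square$

### A.7 Proof of Theorem 11

For an active pair $g=(f,v)$ and a distribution $P$, let
$$\omega_P(g,x)=\mathbb E_{y\sim P}\big[\mathbf 1\{y_f=v\}\,\mathbb E\,Q(R_f)\big],$$
using the race from Lemma 4. The integrand lies in $[0,\alpha]$. By (2) and (3), the outcome $x=x_\eta$ satisfies
$$\sum_g\big(\omega_{\mathcal C}(g,x)+\eta\big)\frac{b(g)}{x(g)}\le(1+\varepsilon)\alpha\quad\text{for all }b\in X.\tag{5}$$
With $B_g=\max_{a\in\mathcal A}a(g)$, this forces $x(g)\in[\varepsilon B_g/(2d),\,B_g]$.

Cover this box by a geometric grid with ratio $e^{\varepsilon/F}$ in each coordinate. The grid has $\exp(O(d\ln(d/\varepsilon)))$ points. For a fixed grid point $x'$ and pair $g$, the Chernoff bound gives
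$$\Pr\big[\omega_{\mathcal C}(g,x')<(1-\varepsilon)\omega_\mu(g,x')-\eta\big]\le e^{-2k\varepsilon\eta/\alpha}=e^{-2k\varepsilon^2/d}.$$
For the stated $k$, none of these events occurs with probability at least $1-\delta$.

Round $x$ up to a grid point $x'$. The probability of a given order of the clocks is a product of at most $F$ ratios of a rate to a sum of rates. It thus changes by a factor within $e^{\pm\varepsilon}$, and so does each $\omega$, since $Q$ is nonnegative on ranks. Consequently,
$$\omega_\mu(g,x)\le\frac{e^{2\varepsilon}}{1-\varepsilon}\big(\omega_{\mathcal C}(g,x)+\eta\big).$$
Finally, Lemma 4 and (5) give
$$\mathbb E_{\mathcal P}\frac{u_y(b)}{u_y(x)}\le\mathbb E_\mu H_y(x,b)=\sum_g\omega_\mu(g,x)\frac{b(g)}{x(g)}\le\frac{e^{2\varepsilon}(1+\varepsilon)}{1-\varepsilon}\,\alpha.\qquad\square$$

### A.8 Proof of Theorem 12

We use three known results. The quantum algorithms serve only to construct polynomials.

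- For any fixed collection of $r$-cells, a bounded-error quantum algorithm decides whether $y$ belongs to one of them using $O(F^{r/(r+1)})$ queries to its features [3, 10].
- Every output probability of a $T$-query quantum algorithm lies in $L_{2T}$ [4, 1].
- A function in $L_m$ on $[F]^F$ that approximates the indicator of "all values are distinct" within $1/3$ must have $m=\Omega(F^{2/3})$ [1, 2].

**Upper bound.** Discard the cells that no alternative benefits. Given an order on the remaining cells, we find the earliest cell containing $y$ by a variant of minimum finding [12].

Scan the $r$-sets of features in random order, keeping the earliest cell of $y$ seen so far. This record changes $O(\log F)$ times in expectation. Binary search locates each next change using $O(\log F)$ calls to the first result. Stop after $O(\log F)$ changes, and amplify each call by $O(\log F)$ repetitions. The procedure succeeds with probability at least $1/2$. Repeat it $O(\log(1/\varepsilon))$ times, verify each returned cell with $r$ queries, and output the earliest verified cell. The success probability is now at least $1/(1+\varepsilon)$.

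For an outcome $x$ that is positive on all cells, order the cells by independent exponential clocks with rates $x(g)$. Let $s_g(y,x)$ be $1+\varepsilon$ times the probability that the algorithm outputs $g$. It is continuous in $x$ and belongs to $L_m$ for the stated $m$. Moreover,
$$\sum_gs_g(y,x)\le1+\varepsilon,\qquad s_g(y,x)\ge x(g)/u_y(x)\quad\text{for }y\in g.$$

For a vector $\omega$ with coordinates in $[\eta,1+\varepsilon+\eta]$, let $x(\omega)$ be the unique maximizer of $\sum_g\omega_g\ln x(g)$ on $X$. It depends continuously on $\omega$. Brouwer's theorem gives a vector with $\omega_g=\eta+\mathbb E_{\mathcal C}s_g(y,x(\omega))$ for all $g$. For $x=x(\omega)$, representation and the first-order condition imply
$$\mathbb E_{\mathcal P}\frac{u_y(b)}{u_y(x)}\le\sum_g\omega_g\frac{b(g)}{x(g)}\le\sum_g\omega_g\le1+\varepsilon+\eta\cdot\#\{\text{cells}\}.$$
Let $\eta\to0$, as in Lemma 5.

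**Lower bound.** Let $E_1\subseteq[F]^F$ consist of the types with distinct values, and let $E_2$ be its complement. Apply Lemma 14 to their indicators. If the optimum were at most $4/3$, then $\frac34G_1$ would lie in $[3/4,1]$ on $E_1$ and in $[0,1/4]$ on $E_2$. By the third result, this is impossible for $m\le cF^{2/3}$ with a small constant $c$. Hence there are distributions that agree on $L_m$ with $P_1(E_1)+P_2(E_2)>4/3$.

Let $a_1$ give everyone utility $\gamma$, and let $u_y(a_2)$ count the pairs of features with equal values. Both have interactions of order 2. For $x=\lambda_1a_1+\lambda_2a_2$ and $y\in E_i$, we have $u_y(x)\le(\lambda_i+\gamma)u_y(a_i)$. If $\gamma$ is small, every $x$ has an index $i$ with $P_i(E_i)>\frac43(\lambda_i+\gamma)$. The group $E_i$ then $\frac43$-blocks $x$. The proof of Lemma 13, which does not use additivity across features, completes the argument. $\square$
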